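\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A subtraction-free algorithm to compute the exponential of a matrix with few products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the exponential of any matrix of norm at most $\theta\ge1$ can be approximated with relative backward error $2^{-N}$ in $\log_2\theta+O(\log^2N/\log\log N)$ steps, each a matrix product or a two-term linear combination with precomputed nonnegative coefficients. Scaling and squaring with Taylor polynomials, the standard method without subtractions, has a second term of order $N^{1/3}$. We also prove that, for large $N$, every scheme with nonnegative coefficients needs $\log_2\theta+\Omega(\sqrt{\log N})$ such steps, whatever the value of $\theta$. For essentially nonnegative matrices we bound the relative error of every entry, rounding included. The gain is asymptotic in $N$.
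\end{abstract}

\section{Introduction}

Few matrix functions are computed as often as the exponential, and much effort has gone into lowering its cost without spoiling its accuracy \cite{higham,moler}. Most general-purpose codes rest on scaling and squaring,
\begin{equation}\label{eq.ss}
 \e^A=\big(\e^{A/2^s}\big)^{2^s},
\end{equation}
with the inner exponential replaced by a Pad\'e approximant or a Taylor polynomial.

Approximants are usually compared through their backward error \cite{higham}. For a polynomial $p$ with $p(0)=1$, write $\log(\e^{-x}p(x))=\sum_{j\ge1}c_jx^j$. We call $p$ \emph{$(\theta,u)$-accurate} if
\begin{equation}\label{eq.acc}
 \sum_{j\ge1}|c_j|\,\theta^{j}\le u\,\theta .
\end{equation}
In that case $p(A)=\e^{A+\Delta A}$ with $\|\Delta A\|\le u\|A\|$ whenever $\|A\|\le\theta$, in any submultiplicative norm.

The Paterson--Stockmeyer method \cite{ps} evaluates the Taylor polynomial $T_m$ with about $2\sqrt m$ products. Balancing $m$ against the number of squarings, one reaches $u=2^{-N}$ with $\log_2\theta+O(N^{1/3})$ products (see \cite{smith} for the scalar case). Bader, Blanes and Casas \cite{bbc} and Sastre \cite{sastre} found that products can be saved by multiplying suitable linear combinations of earlier results. For instance, $T_8$, $T_{12}$ and $T_{18}$ take only $3$, $4$ and $5$ products \cite{bbc}. Further savings are obtained in \cite{jfr,isad}, but the exponent $1/3$ is not affected.

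These savings raise a question of stability. The scheme for $T_8$ in \cite{bbc} has nonnegative coefficients. Those for $T_{12}$ and $T_{18}$ have mixed signs, and their stability is assessed by experiment. One factorization of $T_{12}$ is discarded there as much less stable. A scheme with nonnegative coefficients, in contrast, has an a priori error bound, and suffers no cancellation at all on a nonnegative matrix. This is why Taylor polynomials underlie the methods that compute every entry of $\e^A$ to high relative accuracy for Markov generators and other essentially nonnegative matrices \cite{xy13,sgx}.

For scalars, much shorter computations are known if all four arithmetic operations are allowed. The arithmetic-geometric mean and Newton's method \cite{brent} lead to $O(\log^3N)$ operations \cite{bb}, and Ahrendt \cite{ahrendt} lowered this to $O(\log^2N)$, the best published bound that we know. However, a Newton correction subtracts two nearly equal quantities, and forbidding subtraction can make a computation exponentially longer \cite{valiant}.

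Our purpose is to show that this loss does not occur for the exponential. A \emph{positive scheme} is a sequence of polynomials that starts with $1$ and $x$ and in which every further member is
\[
 g_1g_2\qquad\text{or}\qquad \alpha_1g_1+\alpha_2g_2\quad(\alpha_1,\alpha_2\ge0),
\]
where $g_1,g_2$ are earlier members. Its \emph{length} is the number of these steps, and so bounds the number of matrix products. As in \cite{bbc}, the coefficients are computed beforehand and are not charged for. Put
\[
 \psi(N)=\frac{(\log_2N)^2}{\log_2\log_2N}.
\]

\begin{theorem}\label{th.main}
There are absolute constants $C,c,N_0>0$ such that the following holds for all $\theta\ge1$ and all integers $N\ge4$.
\begin{itemize}
\item[(a)] Some $(\theta,2^{-N})$-accurate polynomial has a positive scheme of length at most $\log_2\theta+C\psi(N)$.
\item[(b)] If $N\ge N_0$, every positive scheme for a $(\theta,2^{-N})$-accurate polynomial has length at least $\log_2\theta+c\sqrt{\log_2N}$.
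\end{itemize}
\end{theorem}

The least length is therefore $\log_2\theta+(\log N)^{\Theta(1)}$, uniformly in $\theta$. Table~\ref{tab} compares part (a) with earlier bounds.

\begin{table}\centering\footnotesize
\caption{\label{tab}Cost of $N$ correct bits for an argument of size at most one. The first row counts only products, and the others count every step.}
\medskip
\begin{tabular}{lccl}
\toprule
Method & Subtractions & Divisions & Cost\\
\midrule
Taylor, Paterson--Stockmeyer and squaring & no & no & $O(N^{1/3})$\\
Arithmetic-geometric mean, scalars \cite{bb} & yes & yes & $O(\log^3N)$\\
Ahrendt, scalars \cite{ahrendt} & yes & yes & $O(\log^2N)$\\
Theorem~\ref{th.main}, with stored coefficients & no & no & $O(\log^2N/\log\log N)$\\
\bottomrule
\end{tabular}
\end{table}

Part (a) comes from a general conversion. A \emph{program} is a sequence of real rational functions, each of which is $x$, a constant, or the sum, difference, product or quotient of two earlier ones. It is \emph{$K$-bounded} if, at the single point $x=0$, every member has modulus at most $K$ and every divisor has modulus at least $1/K$.

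\begin{theorem}\label{th.conv}
Let $K\ge2$ and let $N\ge4$ be an integer. Suppose that a $K$-bounded program with $k\ge1$ operations computes a function $R$ with $|R(x)-\e^x|\le2^{-N}$ on the complex disc $|x|\le1/K$. Then some $(1,2^{-N})$-accurate polynomial has a positive scheme of length $O(k\log K+\log N)$.
\end{theorem}

Section~\ref{sec.rem} shows how to remove subtractions from a program at the price of a factor $(1+y)^M$. Section~\ref{sec.exp} absorbs this factor into the exponential. Section~\ref{sec.opt} contains the lower bound and the rounding analysis. All implied constants are absolute.

\section{A recursive procedure to remove subtractions}\label{sec.rem}

By a classical theorem of Poincar\'e and P\'olya \cite{polya}, a polynomial that is positive on $[0,\infty)$ has nonnegative coefficients after multiplication by a high power of $1+y$. We need a version for truncated power series that also controls the cost of evaluation.

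\paragraph{Centered programs}
A \emph{centered program} starts with a variable $w$ and proceeds by steps of the forms
\[
 \alpha_1g_1+\alpha_2g_2\quad(-1\le\alpha_1,\alpha_2\le1),\qquad g_1g_2,\qquad \frac{g_1}{1+g_1}.
\]
All its members vanish at $w=0$. It is \emph{division-free} if the third form is not used. Multiplying by a real number of modulus at most $K$ takes $O(\log K)$ steps, by repeated doubling. Part (d) below is Strassen's elimination of divisions \cite{strassen}, in the form that we need.

\begin{lemma}\label{lem.cent}
\textup{(a)} If a $K$-bounded program with $k\ge1$ operations computes $R$, where $K\ge2$, then $R-R(0)$ has a centered program of length $O(k\log K)$.

Now let $g$ have a centered program of length $k\ge1$.

\textup{(b)} The function $g(w)/w-g'(0)$ has a centered program of length $O(k)$.

\textup{(c)} So does $m\,g(w/m)$, uniformly in $m\ge1$.

\textup{(d)} If $n\ge2$ is a power of two, some polynomial congruent to $g$ modulo $w^n$ has a division-free centered program of length $O(k+\log n)$.
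\end{lemma}

\begin{proof}
(a) Write each member as $\alpha+g$ with $g(0)=0$. Sums and differences act directly on $g$. The centered part of a product is $\alpha_1g_2+\alpha_2g_1+g_1g_2$, and that of a reciprocal is $-\alpha^{-1}(g/\alpha)/(1+g/\alpha)$.

(b) Write each member as $w(\alpha+h)$ with $h(0)=0$, so that $|\alpha|\le2^k$. Combinations act linearly on $h$. A product $g_1g_2$ has $h=\alpha_2g_1+g_1h_2$, and $g_3=g_1/(1+g_1)$ has $h=h_1-\alpha_1g_3-g_3h_1$. The functions $2^{-k}h$ are thus obtained in $O(1)$ steps each, and $k$ doublings finish the computation.

(c) Replace each member $g_i$ by $G_i=m\,g_i(w/m)$. Combinations are unchanged. The other steps become $G_1G_2/m$ and $G_1-G_1\,(G_1/m)/(1+G_1/m)$.

(d) Store each member as $P/(1+Q)$, with polynomials $P,Q$ that vanish at $0$. Combinations and products are put over the denominator $1+(Q_1+Q_2+Q_1Q_2)$, and the third step gives $P_1/(1+Q_1+P_1)$. Each update takes $O(1)$ division-free steps. At the end, multiply $P$ successively by $1-Q,\ 1+Q^2,\ \ldots,\ 1+Q^{n/2}$.
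\end{proof}

\paragraph{From many subtractions to one}
Splitting every quantity into two positive parts postpones all subtractions to the end \cite{valiant}. Hrube\v s \cite{hrubes} used a fixed majorant to compute a power of $1+\sum x_i$ plus a sufficiently small multiple of a given polynomial without subtraction. The next lemma is a variant of his idea in which no small multiple appears.

\begin{lemma}\label{lem.env}
Let $f$ have a division-free centered program of length $k\ge1$, and let $m$ be a power of two. There is an integer $a$, $1\le a\le2^km$, such that the three polynomials
\[
 E=(1+y)^a-1,\qquad E+f(my),\qquad E-f(my)
\]
are computed by a positive scheme in $y$ of length $O(k+\log m)$.
\end{lemma}

\begin{proof}
We attach such a triple to every member of the program, evaluated at $w=my$. The polynomials $D_j=(1+y)^{2^j}-1-2^jy$ satisfy
\[
 D_0=0,\qquad D_{j+1}=2D_j+(2^jy+D_j)^2 .
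\]
For $2^j=m$, the triple of the variable is $D_j+my$, $D_j+2my$, $D_j$.

For a step with operands $g_1,g_2$, take $a=a_1+a_2$, so that $E=E_1+E_2+E_1E_2$. Then
\begin{align*}
 E\pm(\alpha_1g_1+\alpha_2g_2)&=E_1E_2+\sum_{i=1}^2\Big(\frac{1\pm\alpha_i}2(E_i+g_i)+\frac{1\mp\alpha_i}2(E_i-g_i)\Big),\\
 E\pm g_1g_2&=E_1+E_2+\tfrac12(E_1+g_1)(E_2\pm g_2)+\tfrac12(E_1-g_1)(E_2\mp g_2).
\end{align*}
Each triple costs $O(1)$ positive steps, and the largest exponent at most doubles.
\end{proof}

\paragraph{From one subtraction to none}
Since $1+f=(1-E)+(E+f)$, it remains to treat the polynomial $1-t$. This is an algebraic counterpart of doubling the bias of a coin, the basic step in \cite{np}.

\begin{lemma}\label{lem.one}
Let $n\ge2$ be a power of two. Some polynomial $\Pi$ with a positive scheme of length $O(\log n)$ satisfies
\[
 \Pi(t)\equiv(1+t)^{n(n-1)}(1-t)\pmod{t^n},\qquad \Pi(t)\le(1+t)^{n(n-1)}\quad(t\ge0).
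\]
\end{lemma}

\begin{proof}
Put
\[
 S_r=1+t+\cdots+t^{r-1},\qquad R_r=(1+t)^{r-1}-S_r,\qquad V_r=(1+t)^r-1-t^r .
\]
Then $S_1=1$, $R_1=V_1=0$, and
\begin{align*}
 S_{2r}&=S_r(1+t^r),\\
 R_{2r}&=R_r(1+t^r)+(S_r+R_r)V_r,\\
 V_{2r}&=2t^r+V_r(2+2t^r+V_r).
\end{align*}
Thus $R=R_n$ and $T=S_n+R_n=(1+t)^{n-1}$ take $O(\log n)$ positive steps. So does
\[
 \Pi=(T+R)(T^2+R^2)\cdots(T^{n/2}+R^{n/2})=\frac{T^n-R^n}{S_n}.
\]
The congruence holds because $R(0)=0$ and $(1-t)S_n=1-t^n$. The inequality holds because $R\ge0$ and $S_n\ge1$ for $t\ge0$.
\end{proof}

For example, $n=4$ gives $\Pi=1+11t+54t^2+154t^3+\cdots$, which are the first four terms of $(1+t)^{12}(1-t)$.

\begin{proposition}\label{prop}
Let $f$ have a division-free centered program of length $k\ge1$. Let $m$ and $n\ge2$ be powers of two, and let $M\ge2^kmn^2$ be an integer. Some polynomial $q$ with a positive scheme of length $O(\log M)$ satisfies
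\[
 q(y)\equiv(1+y)^M\big(1+f(my)\big)\pmod{y^n},\qquad q(y)\le(1+y)^{2M}\quad(y\ge0).
\]
\end{proposition}

\begin{proof}
With $a$ and $E$ from Lemma~\ref{lem.env}, take
\[
 q=(1+y)^{M-an(n-1)}\,\Pi(E)+(1+y)^M\big(E+f(my)\big),
\]
and form the two powers by the binary method. Since $E(0)=0$, Lemma~\ref{lem.one} gives the congruence. For $y\ge0$ we have $E-f(my)\ge0$, and therefore $q\le(1+y)^M(1+2E)\le(1+y)^{M+2a}\le(1+y)^{2M}$.
\end{proof}

\section{A positive scheme for the matrix exponential}\label{sec.exp}

The multiplier in Proposition~\ref{prop} is itself a rough approximation to an exponential. With $M=m^2$,
\begin{equation}\label{eq.split}
 \e^x=\Big(1+\frac xM\Big)^M\exp\Big(x-M\log\Big(1+\frac xM\Big)\Big).
\end{equation}
In the variable $w=x/m$, the last exponent equals $w^2/2-w^3/(3m)+\cdots$. We shall approximate the second factor of \eqref{eq.split} by a program in $w$ whose length $k$ is bounded independently of $m$. The condition $M\ge2^kmn^2$ can then be met by taking $m$ large.

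\paragraph{The logarithm}
Brent and Salamin compute the logarithm from an elliptic integral whose modulus depends on the argument (see \cite{brent}). Here the argument enters as the parameter of an integral of the third kind, so that square roots occur only in the coefficients. The recurrence used is Bartky's transformation \cite{bartky}, which we derive with the substitution of \cite{newman}.

\begin{lemma}\label{lem.log}
For $N\ge4$, a $2$-bounded program with $O(\log N)$ operations computes a function $\ell$ with $\ell(0)=0$ and $|\ell(y)-\log(1+y)|\le2^{-N}$ on the disc $|y|\le1/4$.
\end{lemma}

\begin{proof}
Let $\eta=2^{-N-4}$, $a_0=1/\eta$, $b_0=\eta$, $z_0=1+y$, and
\[
 a_{j+1}=\frac{a_j+b_j}2,\qquad b_{j+1}=\sqrt{a_jb_j},\qquad z_{j+1}=\frac12\Big(z_j+\frac{a_jb_j}{z_j}\Big).
\]
All the $z_j$ are nonzero and lie in the sector $|\arg z|\le\pi/4$. Let $\mu_j$ be the probability measure on $(0,\infty)$ with density proportional to $((t^2+a_j^2)(t^2+b_j^2))^{-1/2}$, and put
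\[
 J_j(y)=\int\frac{z_j^2}{t^2+z_j^2}\,d\mu_j(t).
\]
The integrand has modulus at most $1$.

For $s=(t-a_jb_j/t)/2$ one has
\[
 \frac{ds}{\sqrt{(s^2+a_{j+1}^2)(s^2+b_{j+1}^2)}}=\frac{2\,dt}{\sqrt{(t^2+a_j^2)(t^2+b_j^2)}} .
\]
Hence $t\mapsto|s|$ carries $\mu_j$ to $\mu_{j+1}$, and $t\mapsto a_jb_j/t$ preserves $\mu_j$. The mean of the integrand at $t$ and $a_jb_j/t$ is $\frac12(s^2+z_jz_{j+1})/(s^2+z_{j+1}^2)$. It follows that
\begin{equation}\label{eq.J}
 J_j=\frac{1+\kappa_jJ_{j+1}}2,\qquad \kappa_j=\frac{z_j}{z_{j+1}}-1=\frac{z_j^2-a_jb_j}{z_j^2+a_jb_j},\qquad|\kappa_j|\le1 .
\end{equation}

The ratios $r_j=b_j/a_j$ satisfy $r_{j+1}\ge\sqrt{r_j}$ and $1-r_{j+1}\le(1-r_j)^2$. After $\lceil\log_2(2N+8)\rceil$ steps the ratio is at least $1/2$, and at twice that index, say $i$, we have $1-r_i\le\eta^2$. The density of $\mu_i$ lies between $r_i$ and $1/r_i$ times $2a_i/(\pi(t^2+a_i^2))$. For the latter density the integral equals $\hat J_i=z_i/(z_i+a_i)$, so $|\hat J_i-J_i|\le2\eta^2$. Running \eqref{eq.J} from $\hat J_i$ gives a rational function $\hat J_0$ with $|\hat J_0-J_0|\le2\eta^2$.

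Next, $d\mu_0=\omega(t)\,dt/(Zt)$, where
\[
 \omega(t)=\big((1+\eta^2t^2)(1+\eta^2/t^2)\big)^{-1/2},\qquad 0\le1-\omega(t)\le\eta(t+1/t).
\]
Since $\omega\le\min\{t/\eta,1,1/(\eta t)\}$, we have $Z\le2+2\log(1/\eta)\le2/\eta$. Moreover,
\[
 \log z_0=\int_0^\infty\Big(\frac{z_0^2}{t^2+z_0^2}-\frac1{t^2+1}\Big)\frac{dt}t,
\]
and the bracket has modulus at most $\frac97t^2/(t^2+1)^2$, because $|z_0^2-1|\le9/16$. Inserting $\omega$ therefore changes this integral by at most $3\eta$, and turns it into $Z(J_0(y)-J_0(0))$. Thus $\ell=Z(\hat J_0(y)-\hat J_0(0))$ has error at most $3\eta+4Z\eta^2\le11\eta<2^{-N}$.

To obtain a bounded program, work with $v_j=z_j(y)/z_j(0)$. For constants $\lambda_j,\lambda\in(0,1)$,
\[
 v_{j+1}=\lambda_jv_j+\frac{1-\lambda_j}{v_j},\qquad \kappa_j=\frac{2\lambda_jv_j}{v_{j+1}}-1,\qquad \hat J_i=\frac{\lambda v_i}{\lambda v_i+1-\lambda}.
\]
At $y=0$ all divisors equal $1$ and all members lie in $[-2,2]$. The multiplication by $Z=O(N)$ takes $O(\log N)$ doublings and one scaling of a quantity that vanishes at $0$.
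\end{proof}

\paragraph{The conversion}
We can now carry out the plan based on \eqref{eq.split}.

\begin{proof}[Proof of Theorem~\ref{th.conv}]
Put $u=2^{-N}$ and $g=R-R(0)$. By Schwarz's lemma,
\begin{equation}\label{eq.schwarz}
 |1+g(z)-\e^z|\le2Ku|z|\qquad(|z|\le1/K).
\end{equation}
Take $\ell$ from Lemma~\ref{lem.log} and let $h(y)=\ell(y)/y-\ell'(0)$. For a power of two $m$, define
\[
 \varphi(w)=-w\,m\,h(w/m).
\]
Let $n$ be the least power of two with $n\ge N+12$. By Lemma~\ref{lem.cent}, some polynomial $f\equiv g\circ\varphi\pmod{w^n}$ has a division-free centered program of length at most $k_1=O(k\log K+\log N)$, where $k_1$ does not depend on $m$.

Choose $m$ as the least power of two with $m\ge2^{k_1}n^2$ and $m\ge C_1K$, where $C_1$ is a large absolute constant. Apply Proposition~\ref{prop} with $M=m^2$, and set $p(x)=q(x/M)$. This polynomial has a positive scheme of length $O(k\log K+\log N)$. It satisfies $p(0)=1$, $p(2)\le\e^4$, and
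\[
 p(x)\equiv F(x)\pmod{x^n},\qquad F(x)=(1+x/M)^M\big(1+g(\varphi(x/m))\big).
\]

Let $|x|\le2$ and $y=x/M$, so that $\varphi=\varphi(x/m)=M(\ell'(0)y-\ell(y))$. Write $r(y)=\ell(y)-\log(1+y)$. Cauchy's estimates give $|r(y)-r'(0)y|\le32u|y|^2$ for $|y|\le1/8$, and so
\[
 |M\log(1+y)+\varphi-x|=M\,|r(y)-r'(0)y|\le128u/M .
\]
In particular $|\varphi|\le M|y|^2+128u/M\le12/M\le1/K$. Together with \eqref{eq.schwarz}, this shows that $F$ is analytic on $|x|\le2$ and that $|F(x)-\e^x|=O(Ku/M)$ there. For $C_1$ large, this error is at most $u/64$.

Let $\|\cdot\|_*$ denote the sum of the moduli of the Taylor coefficients, which is a submultiplicative norm. For $j<n$, the $j$th coefficient of $p-\e^x$ has modulus at most $2^{-j}u/64$. For $j\ge n$ its modulus is at most $2^{-j}(\e^4+\e^2)$, because $p$ has nonnegative coefficients. Hence
\[
 \|p-\e^x\|_*\le u/32+124\cdot2^{-n}\le u/16 .
\]
It follows that $\|\e^{-x}p-1\|_*\le u/4$ and $\|\log(\e^{-x}p)\|_*\le u$, which is \eqref{eq.acc} for $\theta=1$.
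\end{proof}

\paragraph{The complete algorithm}
It remains to supply a short bounded program. We invert $\ell$ by Brent's high-order iteration \cite{brent}, with the order chosen so that a correction costs as much as a logarithm.

\begin{proof}[Proof of Theorem~\ref{th.main}(a)]
Take $\ell$ from Lemma~\ref{lem.log} with error $u/4$, where $u=2^{-N}$. Let $r=\lceil\log_2N\rceil\ge2$ and define
\[
 Y_0=1,\qquad \delta_i=x-\ell(Y_i-1),\qquad Y_{i+1}=Y_i\,T_r(\delta_i).
\]
Every $Y_i$ equals $1$ at $x=0$. With Horner's rule for $T_r$, this is a $2$-bounded program with $O(\log N)$ operations per iteration.

Let $|x|\le1/16$ and $\epsilon_i=\max\{u,8^{-r^i}\}$. We claim that $Y_i=\e^{x-\xi_i}$ with $|\xi_i|\le\epsilon_i/2$. This holds for $i=0$. If it holds for $i$, then $|Y_i-1|\le1/4$, so $|\delta_i-\xi_i|\le u/4$ and $|\delta_i|\le\epsilon_i\le1/8$. Since $|\log(\e^{-\delta}T_r(\delta))|\le|\delta|^{r+1}$ for $|\delta|\le1/8$, we obtain
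\[
 |\xi_{i+1}|\le u/4+\epsilon_i^{r+1}\le\epsilon_{i+1}/4+\epsilon_{i+1}/8,
\]
which proves the claim.

Once $r^i\ge N$, that is, after $O(\log N/\log\log N)$ iterations, we have $|Y_i-\e^x|\le u$. Theorem~\ref{th.conv} with $K=16$ gives a $(1,u)$-accurate polynomial $p$ with a positive scheme of length $O(\psi(N))$. For $s=\lceil\log_2\theta\rceil$, the polynomial $p(x/2^s)^{2^s}$ is $(\theta,u)$-accurate and takes $s+1$ more steps.
\end{proof}

\section{Optimality and stability}\label{sec.opt}

\paragraph{The degree bound}
Let $p$ be $(\theta,u)$-accurate, with $\theta\ge1$ and $u=2^{-N}$. It has no zeros in $|x|<\theta$, and $|p'(0)|\ge1-u$, so $\deg p\ge(1-u)\theta$. Also $\|p-\e^x\|_*\le6u$, so $(\deg p+1)!\ge2^N/6$. A product at most doubles the degree. Whatever the signs of its coefficients, a scheme therefore needs at least
\begin{equation}\label{eq.deg}
 \max\{\log_2\theta,\ \log_2N-\log_2\log_2N\}-O(1)
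\end{equation}
products. Thus the first term in Theorem~\ref{th.main}(a) is optimal. For $\theta\ge N$, however, \eqref{eq.deg} leaves open the possibility that a long squaring phase supplies the accuracy at no extra cost. Theorem~\ref{th.main}(b) rules this out for the length of positive schemes.

\paragraph{Beyond the degree bound}
A scheme of nearly minimal length must contain a long run of squarings. We use this run to replace $p$ by a polynomial with few distinct zeros, and then show that such a polynomial cannot be accurate.

\begin{proof}[Proof of Theorem~\ref{th.main}(b)]
Let $g_{-1}=1$, $g_0=x$, $g_1,\ldots,g_k=p$ be a positive scheme. We may assume that no member is zero. Put $L=\log_2N$ and $S=k-\log_2\theta+3\ge2$. Suppose that $S\le c\sqrt L$, with $c$ small and $N$ large. It suffices to reach a contradiction.

The \emph{slope} of a function of $x>0$ is its derivative with respect to $\log x$. If $g\ne0$ has nonnegative coefficients, the slope of $\log g$ is nondecreasing and lies in $[0,\deg g]$. These slopes are added by a product and averaged by a nonnegative combination.

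\medskip\noindent\emph{Step 1: a long run of squarings.}
Let $s_j$ be the largest slope of $\log g_{-1},\ldots,\log g_j$ at $x=\theta/4$. Then $s_0=1$ and $s_{j-1}\le s_j\le2s_{j-1}$, while \eqref{eq.acc} gives $s_k\ge\theta/8=2^{k-S}$. Hence $s_j\ge2^{j-S}$ for all $j\ge0$, and at most $6S$ of the ratios $s_j/s_{j-1}$ are $\le7/4$.

Call a step $j\ge2$ \emph{regular} if the ratios at $j-1$ and $j$ both exceed $7/4$. Since $1+4/7<7/4$, such a step is $g_j=g_{j-1}^2$, and these two members attain the slopes $s_j$ and $s_{j-1}$. Mark the index $k$ and, for every irregular step, its index, the preceding index and the indices of its operands. There are $O(S)$ marks. From a marked index $l\ge0$ one moves to the next either by a single irregular step or by a run of regular ones.

By \eqref{eq.deg}, $k\ge L/2$. So there are consecutive unmarked indices $i+1,\ldots,i+W\le L/2$ with $i\ge0$ and $W=\Omega(L/S)$. For small $c$ we have $W\ge\sqrt L$, and $W/S$ exceeds any prescribed constant. Put $\tau=i+W$ and mark it too. Then $g_\tau=g_i^{2^W}$, and the slope of $\log g_\tau$ lies in $[2^{\tau-S},2^\tau]$ for $x\ge\theta/4$.

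\medskip\noindent\emph{Step 2: dropping small terms.}
We repeat the steps after $\tau$, dropping one term from some combinations, and call the results $\hat g_j$. For $j\le\tau$ set $\hat g_j=g_j$. We keep a list of polynomials with nonnegative coefficients, called \emph{atoms}, which initially consists of $g_{-1},\ldots,g_i$. A \emph{form} is a formal expression $\mathrm{const}+\sum_Pn_P\log P$ over the atoms, with real $n_P$. Its \emph{weight} $\sum|n_P|\deg P$ bounds the modulus of its slope.

Let $\eta=\exp(-2^{i+W/2})$. Suppose that the marked index $l$ is reached from $\tau$ in $\nu$ moves. We show by induction that the following holds for all marked $j\le l$.
\begin{itemize}
\item[(i)] $|\log g_j-\log\hat g_j|\le2^l\eta$ on an interval $I_l\subset[\theta/4,\theta/2]$ of logarithmic length at least $3^{-\nu}\log2$.
\item[(ii)] $\log\hat g_j=m_j(\log g_\tau+V)+U_j$. Here $m_j\ge0$ is an integer, $V$ and $U_j$ are forms, $V$ does not depend on $j$, and $m_jV+U_j$ has integer coefficients $n_P$.
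\item[(iii)] For some $F_l\in[1,2^{S+2}]$, we have $m_j\le2^{l-\tau}/F_l$. The weights of $V$ and $U_j$, and the sum of the degrees of the atoms, are at most $H_l=2^{i+1}5^\nu F_l$.
\end{itemize}
Since $\nu=O(S)$, these statements give uniform bounds $H=2^{i+O(S)}$ above for $H_l$ and $\gamma=2^{-O(S)}$ below for the logarithmic length of $I_l$. As $W/S$ is large,
\begin{equation}\label{eq.large}
 H\le2^{\tau-S-3},\qquad \gamma\,2^{\tau-S}/12\ge2^{i+W/2},\qquad 2^{S+5}\eta\le\gamma^2 .
\end{equation}

For $l=\tau$, take $V=U_\tau=0$ and $m_\tau=F_\tau=1$, with $m_j=0$ and $U_j=\log g_j$ for $j\le i$. An irregular product adds the $m_j$ and the $U_j$ of its operands, and a multiple of one member changes only a constant. Both preserve (i)--(iii). Three cases remain, and $F_l$ changes only in the third.

\emph{A combination $\alpha\hat g_j+\alpha'\hat g_{j'}$ with $\alpha,\alpha'>0$ and $m_j=m_{j'}$.} The form $U_{j'}-U_j$ has integer coefficients. Hence $\hat g_{j'}/\hat g_j=P/Q$, where $P,Q$ are positive multiples of products of atoms and $\deg P+\deg Q\le2H_l$. Keep both terms and add the atom $\alpha Q+\alpha'P$. The new form $U_j+\log(\alpha Q+\alpha'P)-\log Q$ has weight at most $5H_l$, and the error in (i) does not grow.

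\emph{Such a combination with $m_j>m_{j'}$.} The logarithm of the ratio of the two terms has slope at least $2^{\tau-S}-3H\ge2^{\tau-S-1}$. So its modulus is at least $\gamma2^{\tau-S}/12$ throughout the first or the last third of $I_l$, in logarithmic scale. Restrict to that third and drop the smaller term. By \eqref{eq.large}, this adds at most $\eta$ to the error.

\emph{A run of $b$ regular squarings of $g_l$.} The slope of $\log g_l$ on $I_l$ is at least $2^{l-S}$. Comparing mean slopes by (i) and (ii) gives
\[
 2^{l-S}\le m_l2^{\tau+1}+H+2^{l+1}\eta/\gamma,
\]
and so $m_l\ge2^{l-\tau-S-2}>0$ by \eqref{eq.large}. Let $m^*$ be the largest $m_j$ so far, and put $\phi=\min\{2^b,m^*/m_l\}$ and $F_{l+b}=\phi F_l$. The new exponent is $m_{l+b}=2^bm_l$, and
\[
 2^{l+b-\tau-S-2}\le\max\{m^*,2^bm_l\}=2^bm^*/\phi\le2^{l+b-\tau}/F_{l+b}.
\]
This proves the bound on the exponents, and also $F_{l+b}\le2^{S+2}$. If $\phi=2^b$, take $U_{l+b}=2^bU_l$. Otherwise replace $V$ by $V+U_l/m_l$ and every $U_j$ by $U_j-(m_j/m_l)U_l$, and take $U_{l+b}=0$. In both cases (i) and (ii) persist, and the weights are at most $2\phi H_l$. The induction is complete.

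\medskip\noindent\emph{Step 3: too few zeros.}
The polynomial $\hat p=\hat g_k$ has degree at most $2^S\theta$. By (ii) its zeros are zeros of atoms, so it has at most $H$ distinct ones. Since $2^{-N}\le\eta$, we have $|\log\hat p(x)-x|\le\epsilon\theta$ on $I_k$, where $\epsilon=2^{S+1}\eta\le\gamma^2/16$.

The function $\theta^{-1}\log\hat p(\theta\e^t)$ is convex and lies within $\epsilon$ of $\e^t$ on the corresponding interval. Difference quotients with step $\sqrt\epsilon$ show that their derivatives differ by at most $3\sqrt\epsilon$ on its middle third. Consequently
\[
 G(\xi)=\frac{\hat p'(\theta\xi)}{\hat p(\theta\xi)}-1=\sum_\zeta\frac{\omega_\zeta}{\xi-\zeta}-1
\]
satisfies $|G|\le12\sqrt\epsilon$ on an interval $J\subset[0,1/2]$ of length at least $\gamma/12$. The sum has at most $H$ terms, with $\omega_\zeta>0$ and $\sum\omega_\zeta\le2^S$.

Let $X=2^{S+3}H$. Some $\xi_0\in[1,X]$ is at distance at least $2^{S+1}$ from every $\zeta$, and then $|G(\xi_0)|\ge1/2$. The polynomial $G(\xi)\prod_\zeta(\xi-\zeta)/(\xi_0-\zeta)$ has degree at most $H$, and modulus at most $12\sqrt\epsilon\,X^H$ on $J$. Chebyshev's bound for its value at $\xi_0$ gives
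\[
 \tfrac12\le12\sqrt\epsilon\,X^H(48X/\gamma)^H .
\]
Thus $\log(1/\epsilon)\le2^{i+O(S)}L$, and hence $W=O(S+\log L)$. This is impossible when $W\ge\sqrt L$ and both $L$ and $W/S$ are large.
\end{proof}

\paragraph{Rounding errors}
We use the standard floating-point model with unit roundoff $\varepsilon$, without overflow or underflow. Matrix products are formed conventionally, and coefficients are stored with relative error at most $\varepsilon$. Absolute values of matrices and inequalities between them are entrywise.

Let $A$ be real of order $d$. By induction, each member $g$ of a positive scheme is computed with error at most $((1+\varepsilon)^r-1)\,g(|A|)$, where $r=r_1+r_2+d$ for a product and $r=\max\{r_1,r_2\}+3$ for a combination. We allow $r=1$ for the input. The largest value of $r+d+3$ at most doubles at each step. For a scheme of length $k$ with $(d+4)2^k\varepsilon\le1$, this gives
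\begin{equation}\label{eq.round}
 |\mathrm{fl}(p(A))-p(A)|\le2(d+4)2^k\varepsilon\;p(|A|).
\end{equation}

\begin{theorem}\label{th.entry}
Let $A$ be a real matrix of order $d$ with nonnegative off-diagonal entries, and choose $\sigma$ with $B=A+\sigma I\ge0$. Let $\rho$ bound the spectral radius of $B$, and let $0<u\le1/2$. Put $\Lambda=d+5\rho$ and $N=\lceil\log_2(8\Lambda/u)\rceil$. There is a positive scheme of length $\log_2\Lambda+O(\psi(N))$ for a polynomial $p$ such that, in the model above,
\[
 \big|\mathrm{fl}\big(\e^{-\sigma}p(B)\big)-\e^A\big|\le u\,\e^A .
\]
A working precision of $\log_2(1/u)+2\log_2\Lambda+O(\psi(N))$ bits suffices.
\end{theorem}

\begin{proof}
We first show that $B\e^B\le\Lambda\e^B$. Inequalities of this kind are used in \cite{xy08,sgx}, and the following interpolation argument is in the spirit of \cite{tijdeman}. Newton interpolation at the eigenvalues $\lambda_i$ of $B$ gives
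\[
 \e^{2B}=\sum_{j<d}\beta_j\prod_{i=1}^j(B-\lambda_iI),
\]
with $|\beta_j|\le2^j\e^{2\rho}/j!$ by the Hermite--Genocchi formula. Therefore
\[
 \e^{2B}\le2^{d-1}\e^{2\rho}\sum_{j<d}\frac{(B+\rho I)^j}{j!}\le2^\Lambda\e^B .
\]
Fix a nonzero entry of $\e^B$. The corresponding entries of $B^j/j!$, divided by their sum, form a probability distribution in $j$. The mean of $2^j$ is at most $2^\Lambda$, so the mean of $j$ is at most $\Lambda$ by Jensen's inequality. This is the required bound. A zero entry of $\e^B$ is also zero in $B\e^B$.

It follows that $B^j\e^B\le\Lambda^j\e^B$ for all $j$. Take $p$ from Theorem~\ref{th.main}(a) with $\theta=\Lambda$, and expand $\e^{-x}p(x)-1$ in powers of $x$. By \eqref{eq.acc},
\[
 |p(B)-\e^B|\le(\e^{2^{-N}\Lambda}-1)\,\e^B\le\tfrac u4\,\e^B .
\]
Forming $B$ rounds each entry at most once, and multiplication by $\e^{-\sigma}$ is one more step. If $(d+4)2^{k+1}\varepsilon\le u/8$, the relative rounding error is at most $u/4$ by \eqref{eq.round}. Finally, $(1+u/4)^2-1\le u$.
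\end{proof}

The dependence on $d$ in the number of products cannot be avoided. For a nilpotent Jordan block, a polynomial of degree below $d-1$ misses the corner entry of the exponential altogether.

\section{Concluding remarks}

As noted in \cite{ps,bbc}, a scheme with $k$ products has only $O(k^2)$ parameters, which limits the number of Taylor coefficients that one can expect to match exactly. Matching them approximately is much cheaper. For $\|A\|\le1$, Theorem~\ref{th.main} gives $2^{\Omega(\sqrt{k\log k})}$ correct bits with $k$ products, whereas a Taylor polynomial of degree $O(k^2)$ followed by at most $k$ squarings gives $O(k^3)$.

The constants in our construction are large, and we claim no gain in single or double precision, where methods such as those of \cite{bbc,jfr} remain preferable. For a matrix with entries of both signs and large norm, $p(|A|)$ in \eqref{eq.round} can be much larger than $\e^A$. The usual caution about rounding in the squaring phase of \eqref{eq.ss} then applies.

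Two gaps remain. For fixed $\theta$, the least length lies between $\Omega(\log N)$ and $O(\log^2N/\log\log N)$. By Theorem~\ref{th.conv}, any shorter $O(1)$-bounded program for the exponential would carry over to positive schemes, and a superlogarithmic lower bound for positive schemes would carry over to all such programs. Secondly, the lower bound in Theorem~\ref{th.main}(b) counts linear combinations and uses positivity. We have not proved it for products alone, or for coefficients of arbitrary sign.

\end{document}
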